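# Nearly minimax rate of convergence of an empirical regression method for generalized backward stochastic differential equations with Lipschitz data

Claude

*Autonomous unpublished manuscript*

We study one-step regression schemes, run on a single set of simulated paths, for backward stochastic differential equations with Lipschitz data. The forward process is the $N$-step Euler scheme of a possibly degenerate jump-diffusion in $\mathbb R^d$. The known bounds add up the $N$ projection errors of the solution. We show that the value function can be replaced in this sum by its mollification at any scale $\varepsilon$, at a total price of order $\varepsilon^2$. For polynomials of degree $r$ on cubes of edge $\delta$, the projection term then falls from $N\delta^2$ to $N^{1/(r+1)}\delta^2$, apart from a tail term, although the solution is only Lipschitz continuous. For every $\kappa>0$, the time-discretized equation is thus solved with squared error $O(1/N)$ at cost $N^{3+d/2+\kappa}$ by the algorithm of Lemor, Gobet and Warin, whose bound gave $N^{4+2d}$, and at cost $N^{2+d/2+\kappa}$ by a variant. On a class of models with jumps, the variant uses the smallest possible number of paths, up to a factor $N^\kappa$, among methods that see the dynamics only through simulated paths.

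*Keywords:* backward stochastic differential equations; commutator estimates; empirical regressions; minimax rates

## 1. Introduction

Consider a filtered probability space carrying a $q$-dimensional Brownian motion $W$ and a jump-diffusion $X$ with values in $\mathbb R^d$. We are interested in the generalized backward stochastic differential equation (GBSDE)

$$-\mathrm dY_t=f(t,X_t,Y_t,Z_t)\,\mathrm dt-Z_t\,\mathrm dW_t-\mathrm dL_t,\qquad Y_T=\phi(X_T),\tag{1}$$

where $L$ is a martingale orthogonal to $W$. For Lipschitz $f$ and $\phi$, it has a unique square-integrable solution (El Karoui *et al.* 1997). Lemor, Gobet and Warin (2006), hereafter LGW, approximate $(Y,Z)$ by least-squares regressions on one set of simulated paths, and their Theorem 2 bounds the error. Our purpose is to sharpen that theorem without adding smoothness or non-degeneracy conditions, and to identify the best possible exponent in the number of paths.

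### 1.1. Applications

Equation (1) describes nonlinear pricing rules and hedging in incomplete markets, and it represents semilinear parabolic equations. In such problems the payoff usually has a kink, and so does the driver when borrowing and lending rates differ. State variables such as running averages carry no noise of their own. Error bounds that need only Lipschitz data and allow degenerate dynamics are therefore of particular interest.

### 1.2. Where the factors $N$ come from

Let $h=T/N$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$, and let the Markov chain $(X_k)$ approximate $(X_{t_k})$. The discrete form of (1) is $y_N=\phi$ and

$$\begin{aligned}hz_k(x)&=\mathbb E\big(y_{k+1}(X_{k+1})\Delta W_k\mid X_k=x\big),\\ y_k(x)&=\mathbb E\big(y_{k+1}(X_{k+1})+hf(t_k,x,y_{k+1}(X_{k+1}),z_k(x))\mid X_k=x\big).\end{aligned}\tag{2}$$

With $M$ paths and $K$ basis functions, the bound of LGW has three main parts. The first is a statistical error of order $NK/M$. The second accounts for the reuse of the paths, and requires $M\gtrsim N^3K^2$ if the squared error is to be of order $h$. The third is the sum over $k$ of the squared projection errors of $y_k$ and $\sqrt h z_k$. These functions are Lipschitz continuous, which gives $N\delta^2$ on cubes of edge $\delta$. One must then take $\delta\approx h$, and the cost is $N^{4+2d}$.

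Gobet and Lemor (2008) remove the second part by drawing extra simulations, and reach $N^{4+d}$. Later work reduces the third part by leaving the one-step recursion. This is the case for the forward scheme of Bender and Denk (2007), the multistep schemes of Gobet and Turkedjiev (2016a; 2016b), the multilevel scheme of Becherer and Turkedjiev (2014) and the segment-wise scheme of Bender and Meyer (2023). Where these works reach $d/2$ in place of $d$ in the exponent, they use pointwise regularity of $z$, which is assumed or derived from ellipticity. Section 2.5 gives the resulting costs.

### 1.3. Our contributions

We prove that the one-step recursion need not accumulate the projection errors of $y_k$. It only has to represent the mollified functions $y_k^\varepsilon$, and the mollification is paid for once rather than $N$ times. This holds for arbitrary bases, both for the unchanged LGW algorithm (Theorem 1) and for a variant whose statistical error has no factor $N$ (Theorem 2). The terms due to the reuse of paths disappear from both bounds. With local polynomials, the variant nearly attains the squared error $M^{-2/(d+2)}$, which no method based only on the paths can improve uniformly over models with jumps (Theorem 3).

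The main new ingredient is Proposition 2. It states that $(y_k^\varepsilon-y_k)(X_k)$ is a semimartingale of size $\varepsilon$, and that $z$ is Lipschitz in space on average along the paths. Both estimates are uniform in $N$, and the law of $X_k$ may be singular. The second is a spatial counterpart of the time regularity found by Zhang (2004).

Several ideas come from elsewhere. Comparing a scheme with a smoothed solution is classical for finite differences (Peetre and Thomée 1967; Krylov 2000). Lemma 1 is a commutator estimate in the spirit of DiPerna and Lions (1989) and Le Bris and Lions (2008). The variant centres the response for $Z$, as suggested by Alanko and Avellaneda (2013), and uses a regression on Brownian increments as in Gobet *et al.* (2005). Martingale expansions of iterated regressions appear in policy evaluation (Duan *et al.* 2020; Wang *et al.* 2024). The lower bound adapts that of Stone (1982).

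### 1.4. Organization of this paper

Section 2 contains the assumptions, the algorithms, the upper bounds and the complexity analysis. Section 3 gives the lower bound. The upper bounds are proved in Section 4.

## 2. The algorithms

### 2.1. Model

The filtration is generated by $W$ and an independent Poisson random measure $\mu$. Its intensity is $\mathrm dt\,\lambda(\mathrm de)$, with $\int(1\wedge|e|^2)\lambda(\mathrm de)<\infty$, and its compensated version is $\tilde\mu$. As in LGW, the forward process is

$$X_t=x_0+\int_0^tb(s,X_s)\,\mathrm ds+\int_0^t\sigma(s,X_s)\,\mathrm dW_s+\int_0^t\!\!\int\beta(s,X_{s-},e)\,\tilde\mu(\mathrm ds,\mathrm de).\tag{3}$$

Here $b$ and $\sigma$ are Lipschitz in $(t,x)$, and both the supremum norm and the Lipschitz constant of $\beta(\cdot,\cdot,e)$ are at most $C(1\wedge|e|)$.

**Assumption 1.** *The driver $f$ is Lipschitz in $(x,y,z)$ and $\frac12$-Hölder in $t$, uniformly in the other variables. The function $\phi$ is Lipschitz.*

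**Assumption 2.** *We have $X_0=x_0$ and $X_{k+1}=X_k+V_k(X_k)$, where $V_k$ is a measurable random field determined by the increments of $(W,\mu)$ on $]t_k,t_{k+1}]$. Uniformly in $k$, $N$, $x$ and $x'$:*

(a) $|\mathbb E(V_k(x)-V_k(x'))|\le Ch|x-x'|$ *and* $\mathbb E|V_k(x)-V_k(x')|^2\le Ch|x-x'|^2$;

(b) $\mathbb E\{(1+|\Delta W_k|^2/h)|V_k(x)|^2\}\le Ch(1+|x|^2)$;

(c) $\mathbb E|X_k|^p\le C_p$ *for every $p\ge2$.*

For an abstract chain, this asks more than Assumption 4 of LGW. It holds, with no further condition on (3), for the Euler scheme

$$V_k(x)=b(t_k,x)h+\sigma(t_k,x)\Delta W_k+\int_{t_k}^{t_{k+1}}\!\!\int\beta(t_k,x,e)\,\tilde\mu(\mathrm ds,\mathrm de).\tag{4}$$

Indeed, (a) and (b) follow from the Itô isometry and the independence of $W$ and $\mu$. Condition (c) is the usual moment estimate, valid because $\int(1\wedge|e|)^p\lambda(\mathrm de)<\infty$ for $p\ge2$.

As in Theorem 2 of LGW, errors are measured against the discrete solution. Without jumps, the squared time-discretization error of the Euler scheme is $O(h)$ (LGW, Theorem 1). For rates with jumps, see Bouchard and Elie (2008).

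### 2.2. Notation

#### 2.2.1. Localization

Write $[v]_B=(-B)\vee v\wedge B$. Given thresholds $R=(R_0,\dots,R_d)\in[1,\infty]^{d+1}$, let $\xi_{l,k}=[\Delta W_{l,k}/\sqrt h]_{R_0}$ for $1\le l\le q$. Let $\phi^R$ and $f_k$ be obtained from $\phi$ and $f(t_k,\cdot)$ by replacing each $x_i$ by $[x_i]_{R_i}$. With $x^+=x+V_k(x)$, set $y_N=\phi^R$ and

$$\sqrt h\,z_{l,k}(x)=\mathbb E\{y_{k+1}(x^+)\xi_{l,k}\},\qquad y_k(x)=\mathbb E\{y_{k+1}(x^+)+hf_k(x,y_{k+1}(x^+),z_k(x))\}.\tag{5}$$

When all thresholds are infinite, which we write $R=\infty$, this is (2). When all are finite, it is the localized equation of LGW. In that case $C_y$ denotes an upper bound for $\max_k\|y_k\|_\infty$, so that also $\sqrt h|z_{l,k}|\le C_y$. One can take $C_y=C(1+|R|)$ by Proposition 1.

#### 2.2.2. Vector spaces of functions

At time $t_k$ we use a space $\mathcal P_{0,k}$ for $y_k$ and a space $\mathcal P_{l,k}$ for $z_{l,k}$. These are deterministic vector spaces of measurable functions, of dimension at most $K\ge1$.

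The main example is the basis $\mathrm{HC}(r,0)$. Partition $D=\,]-A,A]^d$, where $A\ge1$, into cubes of edge $\delta$. The functions of $\mathcal P_{0,k}$ are polynomials of degree at most $r$ on each cube. Those of $\mathcal P_{l,k}$, $l\ge1$, are constant on each cube. All vanish outside $D$, and $K=\binom{r+d}{d}(2A/\delta)^d$. The experiments of LGW use $r=0$ and $r=1$.

#### 2.2.3. Monte Carlo simulations

We draw $M\ge2$ independent paths $(X_k^m,\Delta W_k^m)_k$. A function attached to time $t_k$ is identified with the vector of its values at the points $X_k^m$, and $\xi_{l,k}$ with the vector $(\xi^m_{l,k})_m$. Products and truncations of vectors are coordinatewise. We use the scalar product $\langle v,v'\rangle=M^{-1}\sum_mv_mv'_m$, with norm $\|\cdot\|$.

Let $\Pi_{l,k}$ be the orthogonal projection of $\mathbb R^M$ onto the vectors coming from $\mathcal P_{l,k}$, and let $\Pi_k=\Pi_{0,k}$. We also regard $\Pi_{l,k}v$ as a function in $\mathcal P_{l,k}$, chosen measurably if it is not unique. Put

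$$\bar K=\max_{l,k}\ \mathbb E\sum_{m=1}^M(\Pi_{l,k})_{mm}(1+|X_k^m|^2).\tag{6}$$

Since $\Pi_{l,k}$ has trace at most $K$, we have $\bar K\le(1+dA^2)K$ for bases that vanish outside $D$. For any bases and any $\kappa>0$, Assumption 2(c) gives $\bar K\le C_\kappa KM^\kappa$.

#### 2.2.4. Errors

The empirical error of an approximation $(\hat y,\hat z)$ is

$$\mathcal E_M=\max_{k<N}\mathbb E\|\hat y_k-y_k\|^2+h\sum_{k<N}\mathbb E\|\hat z_k-z_k\|^2,$$

where the last squared norm is summed over $l$. We write $\mathcal E$ for the same quantity with the empirical measures replaced by the laws of the $X_k$.

Let $\rho_\varepsilon$ be the centred Gaussian density with covariance $\varepsilon^2\mathrm{Id}$. Set $y_k^\varepsilon=y_k*\rho_\varepsilon$, $y_k^0=y_k$ and

$$\mathcal A(\varepsilon)=\sum_{k<N}\Big\{\inf_{\psi\in\mathcal P_{0,k}}\mathbb E|(y_k^\varepsilon-\psi)(X_k)|^2+h\sum_{l=1}^q\inf_{\psi\in\mathcal P_{l,k}}\mathbb E|(z_{l,k}-\psi)(X_k)|^2\Big\}.\tag{7}$$

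The projection term of LGW is $\mathcal A(0)$.

#### 2.2.5. Constants

Constants $C$ depend only on $T$, $d$, $q$, $|\phi(0)|$, $|f(0,0,0,0)|$ and the constants in the assumptions. Any further dependence is shown by a subscript. In particular, $C$ does not depend on $N$, $M$, $R$, $\varepsilon$, $r$ or the bases. In the upper bounds we suppose that $N\ge2$ and $h\le h_0$, where $h_0\in\,]0,1]$ is a constant of the same kind.

### 2.3. Description of the algorithms

Both algorithms start from $\hat y_N=y_N$ and compute first $\hat z_k$, then $\hat y_k$, for $k=N-1,\dots,0$. Let $\hat{\mathsf f}_k$ be the vector with coordinates $f_k(X_k^m,\hat y_{k+1}(X_{k+1}^m),\hat z_k(X_k^m))$.

**Algorithm 1** (LGW). The thresholds are finite, and

$$\sqrt h\,\hat z_{l,k}=\big[\Pi_{l,k}(\xi_{l,k}\hat y_{k+1})\big]_{C_y},\qquad\hat y_k=\big[\Pi_k(\hat y_{k+1}+h\hat{\mathsf f}_k)\big]_{C_y}.\tag{8}$$

**Algorithm 2.** Take $R=\infty$. Compute the residual $w_k=h^{-1/2}(I-\Pi_k)\hat y_{k+1}$, and then

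$$\hat z_{l,k}\in\arg\min_{\psi\in\mathcal P_{l,k}}\big\{\|\xi_{l,k}w_k-\psi\|^2+\|w_k-\xi_{l,k}\psi\|^2\big\},\tag{9}$$

$$\hat y_k=\Pi_k(\hat y_{k+1}+h\hat{\mathsf f}_k).\tag{10}$$

Problem (9) is a linear least-squares problem. It adds two usual criteria for $Z$, and their sum is stable for every realization of the sample.

### 2.4. Main convergence results

**Theorem 1.** *Under Assumptions 1 and 2, for $h\le h_0$, Algorithm 1 satisfies*

$$\mathcal E_M\le C\Big\{h+\inf_{\varepsilon\ge0}\big(\varepsilon^2+\mathcal A(\varepsilon)\big)+\frac NM\big(\bar K+R_0^2C_y^2K\log M\big)\Big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for $h\le h_0$, Algorithm 2 satisfies*

$$\mathcal E_M\le C\Big\{h+\inf_{\varepsilon\ge0}\big(\varepsilon^2+\mathcal A(\varepsilon)\big)+\frac{\bar K}M\Big\}.$$

*Remark 1.* With $\varepsilon=0$, Theorem 1 is essentially the bound of LGW without its exponential terms. The larger gain comes from taking $\varepsilon>0$, because $\varepsilon^2$ is not multiplied by $N$.

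In the next two results, the functions returned by Algorithm 2 are truncated at level $A$ after the recursion is complete.

**Corollary 1.** *Under the same assumptions, use $\mathrm{HC}(r,0)$ with $N^{1/(r+1)}\delta^2\le1$. For every $p\ge2$,*

$$\mathcal E\le C\Big\{h+N^{1/(r+1)}\delta^2+\Sigma\,\frac{K\log M}M\Big\}+C_pNA^{-p},\tag{11}$$

*where $\Sigma=N(A^2+R_0^2C_y^2)$ for Algorithm 1 and $\Sigma=A^2$ for Algorithm 2.*

*Remark 2.* Raising the degree improves (11) even though $y_k$ is only Lipschitz, and piecewise constants suffice for $z_k$. This is consistent with the faster convergence that LGW observed with $\mathrm{HC}(1,0)$.

**Corollary 2.** *Under the same assumptions, let $\kappa\in\,]0,1]$ and use $\mathrm{HC}(r,0)$ with*

$$r=\lceil\log N\rceil,\qquad\delta^{-1}=2\lceil\sqrt N\rceil,\qquad A=\lceil N^{\kappa/(2d+4)}\rceil.$$

*Then $\mathcal E\le C_\kappa h$ in each of the following cases:*

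(i) *Algorithm 1, with $R_0=4\sqrt{\log N}$, $R_1=\dots=R_d=A$, $C_y=C(1+|R|)$ and $M=\lceil N^{2+d/2+\kappa}\rceil$;*

(ii) *Algorithm 2, with $M=\lceil N^{1+d/2+\kappa}\rceil$.*

For the Euler scheme and the thresholds in (i), the squared distance between the solutions of (5) and (2) is also $O(h)$ (LGW, Proposition 2 and the discussion after it).

### 2.5. Accuracy and complexity of the algorithms

As in LGW, one step of one path has unit cost. With $\mathrm{HC}(r,0)$ the regressions split over the cubes, and a cube containing $n$ points costs $O(n\binom{r+d}d^2)$ operations. The total cost in Corollary 2 is therefore $O(NM(\log N)^{2d})$. Table 1 compares the exponents.

**Table 1.** Exponent $\alpha$ such that a squared error $O(1/N)$ costs $N^{\alpha}$, up to an arbitrarily small power of $N$

| Method | $\alpha$ | Main further conditions |
|---|---|---|
| LGW | $4+2d$ | none |
| Gobet and Lemor (2008) | $4+d$ | none |
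| Gobet and Turkedjiev (2016a) | $4+d/2$ | $z$ Lipschitz in $x$ |
| Bender and Meyer (2023) | $3+d/2+4/(d+12)$ | $y\in C_b^2$, $z\in C_b^1$, no jumps, exact sampling |
| Gobet and Turkedjiev (2016b) | $3+d/2$ | $z$ Lipschitz in $x$, Malliavin weights |
| Algorithm 1, Euler scheme | $3+d/2$ | none |
| Algorithm 2, Euler scheme | $2+d/2$ | none |

In terms of the cost $\mathcal C$, the squared error $\mathcal C^{-1/(4+2d)}$ of LGW becomes nearly $\mathcal C^{-2/(4+d)}$.

The table concerns low regularity. The exponents in its third to fifth rows decrease for smoother solutions. Methods that use closed-form conditional expectations (Bender and Schweizer 2019), or compute point values by nested simulation (E *et al.* 2021), use different information and are not compared here.

## 3. A lower bound

We now show that the exponent of $M$ in Corollary 2(ii) cannot be taken below $1+d/2$. An *estimator* is any measurable function of the $M$ paths $(X_k^m,\Delta W_k^m)_k$ and of independent auxiliary randomness. It may depend on $f$, $\phi$ and the class of models, but not on the particular model. Both algorithms above are estimators.

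**Theorem 3.** *Let $T=1$, $f=0$, $\phi(x)=x_1$ and $R=\infty$. There are a constant $c>0$ and a class of pure-jump models (3), whose Euler schemes satisfy Assumption 2 with common constants, such that for all $N\ge2$, all $M\ge1$ and every estimator, the supremum of $\mathcal E$ over the class is at least $cM^{-2/(d+2)}$.*

**Proof.** Let $Q=[5,6]^d$ and let $\mathbf i$ be the first unit vector. Take $\lambda(\mathrm de)=\varphi(e)^2\mathrm de$ of mass one, where $\varphi\ge0$ is smooth, supported in $[4,7]^d$ and positive on $Q$. For each 1-Lipschitz function $g\ge0$ vanishing outside $Q$, set

$$x_0=0,\qquad\sigma=0,\qquad\beta(t,x,e)=(e+g(x)\mathbf i)\mathbf 1_{[4,7]^d}(e),\qquad b(t,x)=\int\beta(t,x,e)\lambda(\mathrm de).$$

The conditions on (3) hold uniformly in $g$. The increment $V_k(x)$ is the sum of $e+g(x)\mathbf i$ over the marks $e$ that fall in step $k$.

*Reduction to the estimation of $g$.* Started in $Q$, the chain does not move until its next jump, and then leaves $Q$ for ever. Let $\bar e$ be the mean first coordinate of a mark. For $x\in Q$,

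$$y_k(x)=x_1+(1-t_k)\bar e+g(x)\,h\sum_{j=k}^{N-1}\exp(t_k-t_j).$$

Take $k=\lfloor N/2\rfloor$, so that $t_k\in[\frac13,\frac12]$. The coefficient of $g(x)$ is at least $1/(2\mathrm e)$. Considering paths with exactly one jump, we see that the law of $X_k$ dominates $t_k\exp(-t_k)\lambda$. Hence any estimator of $y_k$ yields an estimator $\hat g$ with $\mathbb E\int_Q|\hat g-g|^2\le C\mathcal E$.

*Information in one path.* Let $e^1,e^2,\dots$ be the successive marks. If the first non-empty time step contains exactly one jump and a second non-empty step exists, let $\nu$ be the number of jumps in that second step. Otherwise let $\nu=0$. Then $\nu$ depends only on the jump times, and $\mathbb E\nu^2\le2$.

The observed path is a function, not depending on $g$, of $W$, the jump times and the sequence $(e^1,e^2+\nu g(e^1)\mathbf i,e^3,\dots)$. The squared Hellinger distance between its laws under $g$ and $g'$ is therefore at most

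$$\mathbb E\int\big|\varphi(e-\nu g(e^1)\mathbf i)-\varphi(e-\nu g'(e^1)\mathbf i)\big|^2\mathrm de\le C\int_Q|g-g'|^2.$$

*Assouad's argument* (see Tsybakov 2009, Chapter 2). Cut $Q$ into $n^d$ equal cubes $Q_i$, and let $g_i$ be the distance to the complement of $Q_i$. Then $\int g_i^2=c_dn^{-d-2}$. Consider $g=\sum_i\omega_ig_i$ with $\omega_i\in\{0,1\}$.

Choose $n=\lceil C_1M^{1/(d+2)}\rceil$ with $C_1$ large. Changing one $\omega_i$ then changes the law of the $M$ paths by at most $\frac12$ in Hellinger distance, hence in total variation. Since

$$\int_{Q_i}\hat g^2+\int_{Q_i}(\hat g-g_i)^2\ge\tfrac12\int g_i^2,$$

the average over $\omega$ of $\mathbb E\int_{Q_i}|\hat g-g|^2$ is at least $\frac18\int g_i^2$. Summing over $i$ gives $c_dn^{-2}/8$, which proves the theorem. □

## 4. Proofs of Theorems 1 and 2

The proofs rest on two propositions about the exact solution of (5), which are established in Section 4.3. Assumptions 1 and 2 and the condition $h\le h_0$ are in force throughout. The first proposition is standard (compare LGW, Proposition 1).

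**Proposition 1.** *The functions $y_k$ are $C$-Lipschitz, and $|y_k(x)|+|z_k(x)|\le C(1+|x|)$. For finite thresholds, $\|y_k\|_\infty\le C(1+|R|)$.*

In the second, $\mathbb E_k$ and $\mathrm{Var}_k$ are conditional on the past at time $t_k$.

**Proposition 2.** *Let $\varepsilon>0$ and $\theta_k=y_k^\varepsilon-y_k$. Then $\|\theta_k\|_\infty\le C\varepsilon$ and*

$$\sum_{k<N}\mathbb E\Big\{\mathrm{Var}_k\big(\theta_{k+1}(X_{k+1})\big)+\frac1h\big|\mathbb E_k\theta_{k+1}(X_{k+1})-\theta_k(X_k)\big|^2\Big\}\le C\varepsilon^2,\tag{12}$$

$$h\sum_{k<N}\mathbb E\int|z_k(X_k+a)-z_k(X_k)|^2\rho_\varepsilon(a)\,\mathrm da\le C\varepsilon^2.\tag{13}$$

### 4.1. Extra notation for the proofs

For vectors, $\mathbb E_k$ is conditional on all the simulations up to time $t_k$. The matrices $\Pi_{l,k}$ are known at that time. If the coordinates of $v$ are conditionally independent and centred, then

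$$\mathbb E_k\|\Pi_{l,k}v\|^2=\frac1M\sum_m(\Pi_{l,k})_{mm}\,\mathbb E_kv_m^2.\tag{14}$$

Fix $\varepsilon\ge0$ and put $u_k=y_k^\varepsilon$, $\theta_k=u_k-y_k$ and $\mathcal B=h+\varepsilon^2+\mathcal A(\varepsilon)$. Define $\mathsf f_k$ like $\hat{\mathsf f}_k$, with $(y,z)$ in place of $(\hat y,\hat z)$, and set

$$\eta_k=u_{k+1}-\mathbb E_ku_{k+1},\qquad\eta'_k=\theta_{k+1}-\mathbb E_k\theta_{k+1},\qquad c_k=\frac{\mathbb E_k\theta_{k+1}-\theta_k}h+\mathsf f_k-\mathbb E_k\mathsf f_k,$$

$$\pi_{0,k}=(I-\Pi_k)u_k,\qquad\pi_{l,k}=(I-\Pi_{l,k})z_{l,k}\quad(1\le l\le q).$$

Equation (5) gives

$$u_{k+1}+h\mathsf f_k=u_k+\eta_k+hc_k.\tag{15}$$

By Proposition 1 and Assumption 2(b), the $m$th coordinates of $u_{k+1}$ and $\mathsf f_k$ have conditional variance at most $Ch(1+|X_k^m|^2)$. Also $\mathbb E\|\mathsf f_k\|^2\le C$. Together with (7), (12) and (14), this yields

$$\sum_{k<N}\mathbb E\Big\{h\|c_k\|^2+\|\eta_k'\|^2+h^2\|\mathsf f_k\|^2+\|\pi_{0,k}\|^2+h\sum_{l=1}^q\|\pi_{l,k}\|^2\Big\}\le C\mathcal B,\tag{16}$$

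$$\mathbb E\|\Pi_k\eta_k\|^2\le Ch\bar K/M.\tag{17}$$

### 4.2. Propagation of the error

**Proposition 3.** *Write $\hat y_k=u_k+n_k+g_k$, with random vectors $n_k$ and $g_k$ such that $n_N=0$. Suppose that, for some random vectors $\tilde c_k$, some random variables $\Theta_k\ge0$ and all $k<N$,*

$$\|g_k\|^2\le\big\|\Pi_k\big(g_{k+1}+h(\hat{\mathsf f}_k-\mathsf f_k)+h\tilde c_k\big)\big\|^2+\|\pi_{0,k}\|^2,\tag{18}$$

$$h\|\hat z_k-z_k\|^2\le C\|(I-\Pi_k)g_{k+1}\|^2+\Theta_k.\tag{19}$$

*Then*

$$\mathcal E_M\le C\Big\{\mathcal B+\max_k\mathbb E\|n_k\|^2+\sum_{k<N}\mathbb E\big(h\|\tilde c_k\|^2+\Theta_k\big)\Big\}.$$

**Proof.** Let $\Lambda_k=h\varepsilon^2+h\|n_{k+1}\|^2+h\|\tilde c_k\|^2+\Theta_k$. We have $\hat y_{k+1}-y_{k+1}=\theta_{k+1}+n_{k+1}+g_{k+1}$. For $\gamma>0$, Young's inequality, the Lipschitz property of $f$ and (19) give

$$\|g_k\|^2\le(1+\gamma h)\|\Pi_kg_{k+1}\|^2+C_1\Big(h+\frac1\gamma\Big)\Big\{\|(I-\Pi_k)g_{k+1}\|^2+h\|g_{k+1}\|^2+\Lambda_k\Big\}+\|\pi_{0,k}\|^2.$$

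Take $\gamma=4C_1$ and $h_0\le1/\gamma$. By Pythagoras' theorem,

$$\|g_k\|^2+\tfrac12\|(I-\Pi_k)g_{k+1}\|^2\le(1+Ch)\|g_{k+1}\|^2+\Lambda_k+\|\pi_{0,k}\|^2.$$

Since $g_N=-\theta_N$, Gronwall's lemma gives, for every realization,

$$\max_k\|g_k\|^2+\sum_{k<N}\|(I-\Pi_k)g_{k+1}\|^2\le C\Big\{\varepsilon^2+\sum_{k<N}\big(\Lambda_k+\|\pi_{0,k}\|^2\big)\Big\}.$$

Take expectations and use (16) and (19). □

**Proof of Theorem 2.** We isolate the sampling noise and then check (18) and (19).

*Step 1: the noise.* Define $n_N=0$ and $n_k=\Pi_k(n_{k+1}+\eta_k)$. Then

$$n_k=\sum_{j=k}^{N-1}n_{k,j},\qquad n_{k,j}=\Pi_k\Pi_{k+1}\cdots\Pi_j\eta_j.$$

The matrix in front of $\eta_j$ is known at time $t_j$. For fixed $k$, both $(n_{k,j})_{j\ge k}$ and $((I-\Pi_k)n_{k+1,j})_{j>k}$ are therefore martingale differences. Moreover, $\|n_{k,j}\|\le\|\Pi_j\eta_j\|$, and the quantities

$$\|(I-\Pi_k)n_{k+1,j}\|^2=\|n_{k+1,j}\|^2-\|n_{k,j}\|^2$$

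telescope in $k$. With (17), we obtain

$$\max_k\mathbb E\|n_k\|^2+\sum_{k<N}\mathbb E\|(I-\Pi_k)n_{k+1}\|^2\le2\sum_{j<N}\mathbb E\|\Pi_j\eta_j\|^2\le C\frac{\bar K}M.\tag{20}$$

By (10) and (15), the vector $g_k=\hat y_k-u_k-n_k$ satisfies

$$g_k=\Pi_k\big(g_{k+1}+h(\hat{\mathsf f}_k-\mathsf f_k)+hc_k\big)-\pi_{0,k}.$$

The two terms are orthogonal, so (18) holds with $\tilde c_k=c_k$.

*Step 2: the residual.* Let $\zeta_k=h^{-1/2}(y_{k+1}-\mathbb E_ky_{k+1})$, so that $\eta_k=\sqrt h\,\zeta_k+\eta'_k$. By (15),

$$\sqrt h\,(w_k-\zeta_k)=(I-\Pi_k)g_{k+1}+s_k,$$

where

$$s_k=(I-\Pi_k)(n_{k+1}+hc_k-h\mathsf f_k)+\pi_{0,k}+\eta'_k-\Pi_k\eta_k.$$

Estimates (16), (17) and (20) give $\sum_k\mathbb E\|s_k\|^2\le C(\mathcal B+\bar K/M)$.

*Step 3: the regression for $z$.* Fix $l$ and $k$, and drop these indices from $\xi_{l,k}$, $z_{l,k}$, $\hat z_{l,k}$, $\pi_{l,k}$, $w_k$ and $\zeta_k$. Put

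$$v=\hat z-\Pi_{l,k}z,\qquad\nu=2\xi\zeta-(1+\xi^2)z.$$

The normal equation of (9) gives $\langle(1+\xi^2)\hat z-2\xi w,v\rangle=0$. As $\hat z=v+z-\pi$ and $v$ lies in the range of $\Pi_{l,k}$, this reads

$$\|v\|^2+\|\xi v\|^2=2\langle w-\zeta,\xi v\rangle+\langle\Pi_{l,k}\nu+(1+\xi^2)\pi,v\rangle.$$

The first term on the right is at most $\|w-\zeta\|^2+\|\xi v\|^2$. Applying Young's inequality to the second, we get

$$\|v\|^2\le2\|w-\zeta\|^2+\|\Pi_{l,k}\nu+(1+\xi^2)\pi\|^2.$$

Now $\mathbb E_k(\xi\zeta)=z$ and $\mathbb E_k\xi^2=1$, so $\mathbb E_k\nu=0$. Proposition 1 and Assumption 2(b) give $\mathbb E_k\nu_m^2\le C(1+|X_k^m|^2)$. By (14), $\mathbb E\|\Pi_{l,k}\nu\|^2\le C\bar K/M$. Since $\pi$ is known at time $t_k$, we also have $\mathbb E\|(1+\xi^2)\pi\|^2=6\,\mathbb E\|\pi\|^2$.

Recall that $\hat z-z=v-\pi$. Multiply by $h$, sum over $l$ and use Step 2. This proves (19) with $\sum_k\mathbb E\Theta_k\le C(\mathcal B+\bar K/M)$. Proposition 3 and (20) complete the proof. □

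For Algorithm 1, the bound $|\xi_{l,k}|\le R_0$ would put a factor $R_0^2$ in (19), and hence an exponential of $R_0^2$ in the result. The following estimate, proved in Section 4.4, avoids this.

**Proposition 4.** *Let $R_0<\infty$, $B>0$, $1\le l\le q$ and $k<N$. There is a random variable $\Theta\ge0$, with $\mathbb E\Theta\le CB^2R_0^2K\log(M)/M$, such that simultaneously for all $g\in[-B,B]^M$,*

$$\|\Pi_{l,k}(\xi_{l,k}g)\|^2\le3\mathrm e^2\|(I-\Pi_k)g\|^2+\Theta.$$

**Proof of Theorem 1.** Take $n_k=0$ and $g_k=\hat y_k-u_k$. Since $|u_k|\le C_y$, the coordinates of $g_k$ are bounded by $2C_y$, and the truncation in (8) cannot increase the distance to $u_k$. By (15), inequality (18) holds with $\tilde c_k=c_k+h^{-1}\Pi_k\eta_k$. By (16) and (17),

$$h\sum_k\mathbb E\|\tilde c_k\|^2\le C(\mathcal B+N\bar K/M).$$

Write $\xi=\xi_{l,k}$. We have $\sqrt h|z_{l,k}|\le C_y$ and $\mathbb E_k(\xi u_{k+1})=\sqrt h\,z_{l,k}+\mathbb E_k(\xi\eta'_k)$. Therefore

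$$\sqrt h\,\|\hat z_{l,k}-z_{l,k}\|\le\|\Pi_{l,k}(\xi g_{k+1})\|+\big\|\Pi_{l,k}\big(\xi u_{k+1}-\mathbb E_k(\xi u_{k+1})\big)\big\|+\|\mathbb E_k(\xi\eta'_k)\|+\sqrt h\,\|\pi_{l,k}\|.$$

Proposition 4, with $B=2C_y$, bounds the first term. The second has mean square at most $C_y^2K/M$ by (14). The third has mean square at most $\mathbb E\|\eta_k'\|^2$. So (19) holds with

$$\sum_k\mathbb E\Theta_k\le C\big(\mathcal B+NR_0^2C_y^2K\log(M)/M\big),$$

and Proposition 3 applies. □

### 4.3. Regularity estimates

Fix $k<N$ and $x$, and recall that $x^+=x+V_k(x)$. For $a\in\mathbb R^d$, set

$$F(a)=y_k(x+a)-y_k(x),\qquad U(a)=V_k(x+a)-V_k(x),$$

$$G(a)=y_{k+1}(x^++a)-y_{k+1}(x^+),\qquad H(a)=G(a+U(a)).$$

**Proof of Proposition 1.** The variables $\xi_{l,k}$ are centred and orthogonal, with variance at most one. By (5) and Bessel's inequality,

$$h|z_k(x+a)-z_k(x)|^2\le\mathrm{Var}\,H(a).\tag{21}$$

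The Lipschitz property of $f$ then gives

$$|F(a)-\mathbb EH(a)|^2\le Ch^2\big(|a|^2+\mathbb EH(a)^2\big)+C_0h\,\mathrm{Var}\,H(a).\tag{22}$$

Apply $F^2\le(1+\gamma h)(\mathbb EH)^2+(1+\frac1{\gamma h})|F-\mathbb EH|^2$ with $\gamma=4C_0$ and $h_0\le1/\gamma$. We obtain

$$F(a)^2+\tfrac12\mathrm{Var}\,H(a)\le(1+Ch)\,\mathbb EH(a)^2+Ch|a|^2.\tag{23}$$

Assumption 2(a) gives $\mathbb E|a+U(a)|^2\le(1+Ch)|a|^2$. Thus $\mathrm{Lip}(y_k)^2\le(1+Ch)\mathrm{Lip}(y_{k+1})^2+Ch$, and the Lipschitz bound follows by backward induction. Consequently, $h|z_k(x)|^2\le\mathrm{Var}\,y_{k+1}(x^+)\le Ch(1+|x|^2)$.

The argument leading to (23), applied to $y_k(x)$ and $y_{k+1}(x^+)$ in place of $F$ and $H$, gives

$$y_k(x)^2\le(1+Ch)\,\mathbb Ey_{k+1}(x^+)^2+Ch\,f_k(x,0,0)^2.$$

This proves the uniform bound for finite thresholds. In all cases it gives $\mathbb Ey_k(X_k)^2\le C$, and so $|y_k(x)|\le\mathbb E|y_k(X_k)|+C\,\mathbb E|x-X_k|\le C(1+|x|)$. □

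To sum (23) along the chain, we have to replace $H$ by $G$. At a fixed $a$, their difference is of order $\sqrt h|a|$, which is too large. After averaging over $a$, however, it is controlled by the variance on the left of (23). Integrals below are with respect to $\mathrm da$, and $\rho=\rho_\varepsilon$.

**Lemma 1.** *Let $\Gamma=\int\rho\,\mathrm{Var}\,H$. For $j=1,2$,*

$$\Big|\mathbb E\int\rho\,(H^j-G^j)\Big|\le C\varepsilon^{j-1}\big(h\varepsilon+\sqrt{h\Gamma}\big).$$

**Proof.** We use only three facts: $G$ and $U$ vanish at $0$, $G$ is $C$-Lipschitz, and $U$ satisfies the bounds of Assumption 2(a). No independence between $G$ and $U$ is needed.

*Reduction to smooth fields.* Convolve $G$ and $U$ with a smooth probability density supported in the ball of radius $1/n$, and subtract the values at $0$. The three facts are preserved. As $n\to\infty$, the resulting $G(a)$, $U(a)$ and $H(a)$ converge to the original ones in $L_2(\mathbb P)$, uniformly in $a$. We may therefore assume that $G$ and $U$ are smooth, with

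$$\mathbb E|U|^2\le Ch|a|^2,\qquad|\mathbb EU|\le Ch|a|,\qquad\mathbb E|\nabla U|^2\le Ch,\qquad|\mathbb E\nabla U|\le Ch.\tag{24}$$

By (24) and the Gaussian decay of $\rho$, the vector fields integrated by parts below are almost surely integrable, as are their divergences. There are thus no boundary terms.

*First-order expansion.* Let $G_s(a)=G(a+sU(a))$ for $0\le s\le1$. The Lipschitz bound and the chain rule give

$$|G_s-G|\le C|U|,\qquad|\partial_sG_s-U\cdot\nabla G_s|\le C|U||\nabla U|.$$

Moreover,

$$H-G-U\cdot\nabla G=\int_0^1(\partial_sG_s-U\cdot\nabla G_s)\,\mathrm ds+\int_0^1U\cdot\nabla(G_s-G)\,\mathrm ds.$$

Multiply by $\varphi=j\rho\,G^{j-1}$, integrate in $a$, and integrate the last term by parts. This yields

$$\Big|\int\varphi\,(H-G-U\cdot\nabla G)\Big|\le C\int\big(|\varphi||U||\nabla U|+|\nabla\varphi||U|^2\big).$$

We have the deterministic bound $|\varphi|+|a||\nabla\varphi|\le C\rho\,|a|^{j-1}(1+|a|^2/\varepsilon^2)$. By (24), the right-hand side above has expectation at most $Ch\varepsilon^j$.

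For $j=2$, note also that $H^2-G^2=2G(H-G)+(H-G)^2$ and $\mathbb E(H-G)^2\le Ch|a|^2$. In both cases,

$$\Big|\mathbb E\int\rho\,(H^j-G^j)-\mathbb E\int\rho\,U\cdot\nabla(G^j)\Big|\le Ch\varepsilon^j.\tag{25}$$

*The first-order term.* Another integration by parts gives

$$\int\rho\,U\cdot\nabla(G^j)=\int\rho\,S\,G^j,\qquad S=\frac{a\cdot U}{\varepsilon^2}-\operatorname{div}U.$$

By (24), $|\mathbb ES|\le Ch(1+|a|^2/\varepsilon^2)$ and $(\mathbb ES^2)^{1/2}\le C\sqrt h\,(1+|a|^2/\varepsilon^2)$. Let $\bar H=\mathbb EH$. Since $|G|+|\bar H|\le C|a|$ and $|G-H|\le C|U|$,

$$\big(\mathbb E|G^j-\bar H^j|^2\big)^{1/2}\le C|a|^{j-1}\big(\sqrt{\mathrm{Var}\,H}+\sqrt h\,|a|\big).$$

Writing $\mathbb E(SG^j)=\bar H^j\,\mathbb ES+\mathbb E\{S(G^j-\bar H^j)\}$, we obtain

$$|\mathbb E(SG^j)|\le C\Big(1+\frac{|a|^2}{\varepsilon^2}\Big)|a|^{j-1}\big(h|a|+\sqrt{h\,\mathrm{Var}\,H}\big).$$

Integrate against $\rho$, apply the Cauchy–Schwarz inequality and use (25). □

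**Proof of Proposition 2.** The bound on $\|\theta_k\|_\infty$ follows from the Lipschitz property. Write $\Gamma_k(x)$ for $\Gamma$, and let

$$\Phi_k(x)=\int|y_k(x+a)-y_k(x)|^2\rho(a)\,\mathrm da,$$

so that $0\le\Phi_k\le C\varepsilon^2$. We have $\int\rho F^2=\Phi_k(x)$ and $\int\rho\,G^2=\Phi_{k+1}(x^+)$. Integrate (23) against $\rho$, and use $\mathbb EH(a)^2\le C|a|^2$ and Lemma 1 with $j=2$:

$$\Phi_k(x)+\tfrac12\Gamma_k(x)\le\mathbb E\Phi_{k+1}(x^+)+Ch\varepsilon^2+C\varepsilon\sqrt{h\Gamma_k(x)}.$$

The last term is at most $\frac14\Gamma_k(x)+Ch\varepsilon^2$. Put $x=X_k$, take expectations and sum over $k$. The terms in $\Phi$ telescope, and

$$\sum_{k<N}\mathbb E\,\Gamma_k(X_k)\le C\varepsilon^2.\tag{26}$$

With (21), this proves (13).

Next, $\theta_k(x)=\int\rho F$ and $\theta_{k+1}(x^+)=\int\rho\,G$. By (22) and Lemma 1 with $j=1$,

$$|\mathbb E\theta_{k+1}(x^+)-\theta_k(x)|\le C\big(h\varepsilon+\sqrt{h\Gamma_k(x)}\big).$$

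By Jensen's inequality and $\mathbb E(H-G)^2\le Ch|a|^2$,

$$\mathrm{Var}\,\theta_{k+1}(x^+)\le\int\rho\,\mathrm{Var}\,G\le2\Gamma_k(x)+Ch\varepsilon^2.$$

These two bounds and (26) give (12). □

### 4.4. Other estimates

We use three published facts. Below, $\mathcal P$ is a vector space of functions of dimension at most $K$, and $[\mathcal P]_B=\{[\psi]_B:\psi\in\mathcal P\}$.

(F1) For any probability measure and any $0<s<B/2$, the class $[\mathcal P]_B$ contains an $s$-net for the $L_2$ distance with at most $(B/s)^{CK}$ elements (Györfi *et al.* 2002, Theorems 9.4 and 9.5).

(F2) Let $\mathcal G$ be a class of functions bounded by $B$, whose $L_2$ covering numbers at radius $s$ are at most $\mathcal N(s)$ for every probability measure. For an i.i.d. sample of size $M$, the probability that $\|\psi\|_{L_2}-2\|\psi\|>s$ for some $\psi\in\mathcal G$ is at most $3\mathcal N(\sqrt2s/24)\exp(-Ms^2/(288B^2))$ (Györfi *et al.* 2002, Theorem 11.2).

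(F3) Consider independent positive semidefinite random matrices of order at most $K$, each of norm at most $s$, whose expectations have a sum bounded by the identity. For $t\ge\mathrm e$, the largest eigenvalue of their sum exceeds $t$ with probability at most $K(\mathrm e/t)^{t/s}$ (Tropp 2012, Theorem 1.1).

**Proof of Proposition 4.** Condition on the simulations up to time $t_k$, and write $\xi=\xi_{l,k}$ and $P=\Pi_{l,k}$. Decompose $g=v+w$ with $v=[\Pi_kg]_B$. Then $|w_m|\le2B$ and $\|w\|\le\|(I-\Pi_k)g\|$. Let

$$J=\{m:P_{mm}\le(R_0^2\log M)^{-1}\}.$$

We bound separately the three terms of

$$P(\xi g)=P(\xi w\mathbf 1_{J^c})+P(\xi w\mathbf 1_J)+P(\xi v).$$

*First term.* As $P$ has trace at most $K$, the set $J^c$ has at most $KR_0^2\log M$ elements. The squared norm of the first term is at most $4B^2\|\xi\mathbf 1_{J^c}\|^2$. This bound does not depend on $g$, and its mean is at most $4B^2R_0^2K\log(M)/M$.

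*Second term.* Write $P=OO^*$, where $O$ has orthonormal columns in the Euclidean sense and rows $o_m^*$. Then $|o_m|^2=P_{mm}$. The squared norm of the second term is at most $\Lambda\|w\|^2$, where $\Lambda$ is the largest eigenvalue of $\sum_{m\in J}\xi_m^2o_mo_m^*$. By (F3) with $s=1/\log M$, we have $\mathbb P(\Lambda>\mathrm e^2)\le K/M$. Since $\Lambda\le R_0^2$ always, the squared norm is at most

$$\mathrm e^2\|(I-\Pi_k)g\|^2+4B^2R_0^2\mathbf 1_{\Lambda>\mathrm e^2}.$$

*Third term.* First fix $v\in[-B,B]^M$. Symmetric truncation of a standard normal variable preserves the bound $\mathbb E\exp(t\xi_m)\le\exp(t^2/2)$. If $\mathsf n$ is an independent standard normal vector in $\mathbb R^M$, it follows that

$$\mathbb E\exp\frac{M\|P(\xi v)\|^2}{4B^2}=\mathbb E\exp\frac{(P\mathsf n)\cdot(\xi v)}{\sqrt2B}\le\mathbb E\exp\frac{|P\mathsf n|^2}4\le2^{K/2}.$$

By (F1), the class $[\mathcal P_{0,k}]_B$ has a net of radius $B/(4\sqrt M)$ for $\|\cdot\|$ with at most $M^{CK}$ elements. This net does not depend on $\xi$. Jensen's inequality bounds the expected maximum of $\|P(\xi v)\|^2$ over the net by $CB^2K\log(M)/M$. Replacing $v$ by its nearest point in the net changes $\|P(\xi v)\|$ by at most $R_0B/\sqrt M$. Hence

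$$\mathbb E\sup_{v\in[\mathcal P_{0,k}]_B}\|P(\xi v)\|^2\le CB^2R_0^2K\frac{\log M}M.$$

Adding the three bounds, with a factor 3, proves the proposition. □

**Proof of Corollary 1.** Take $\varepsilon=N^{1/(2r+2)}\delta\le1$.

*Projection of $y_k^\varepsilon$.* Let $v$ be a unit vector. The $r$th Hermite polynomial has second moment $r!$ under the standard normal law, so $\int|\partial_v^r\rho_\varepsilon|\le\varepsilon^{-r}\sqrt{r!}$. Therefore

$$|\partial_v^{r+1}y_k^\varepsilon|=|\partial_vy_k*\partial_v^r\rho_\varepsilon|\le C\varepsilon^{-r}\sqrt{r!}.$$

On each cube, the Taylor polynomial of degree $r$ at the centre approximates $y_k^\varepsilon$ within

$$C\varepsilon^{-r}\frac{(\sqrt d\,\delta/2)^{r+1}}{\sqrt{(r+1)!}}\le C\varepsilon\Big(\frac\delta\varepsilon\Big)^{r+1}=\frac{C\varepsilon}{\sqrt N},$$

with $C$ independent of $r$. These errors contribute at most $C\varepsilon^2$ to $\mathcal A(\varepsilon)$.

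*Projection of $z_k$.* For $x\in D$, let $\bar z_k(x)$ be the Lebesgue mean of $z_k$ over the cube containing $x$. As $\delta^{-d}\le C\rho_\delta(a)$ for $|a|\le\sqrt d\,\delta$,

$$|z_k(x)-\bar z_k(x)|^2\le C\int|z_k(x+a)-z_k(x)|^2\rho_\delta(a)\,\mathrm da.$$

By (13) at scale $\delta$, these errors contribute at most $C\delta^2$.

*Tails.* By Proposition 1 and Assumption 2(c), the complement of $D$ contributes at most $C_pNA^{-p}$. Altogether,

$$\varepsilon^2+\mathcal A(\varepsilon)\le CN^{1/(r+1)}\delta^2+C_pNA^{-p}.$$

Since $\bar K\le CA^2K$, Theorems 1 and 2 bound $\mathcal E_M$ by the right-hand side of (11). For Algorithm 2, this concerns the functions before the final truncation.

*From the sample to the law.* Let $g$ be deterministic with $|g|\le B$. Apply (F1) and (F2) to the class $[\mathcal P]_B-g$, and integrate the tail bound over $s^2\ge CB^2K\log(M)/M$. This gives

$$\mathbb E\sup_{\psi\in[\mathcal P]_B}\big(\|\psi-g\|_{L_2}-2\|\psi-g\|\big)_+^2\le CB^2K\frac{\log M}M,$$

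where $L_2$ refers to the law of $X_k$.

For Algorithm 1, use this with $B=C_y$ and $g=y_k$ or $g=\sqrt h\,z_{l,k}$. The total added error is at most $CNC_y^2K\log(M)/M$.

For Algorithm 2, use it with $B=A$ and $g=[y_k]_A$ or $g=[z_{l,k}]_A$. Truncation is a contraction, and by Proposition 1 it changes $y_k(X_k)$ and $z_{l,k}(X_k)$ by at most $C_pA^{-p}$ in mean square. The total added error is at most $CA^2K\log(M)/M+C_pA^{-p}$. This proves (11). □

**Proof of Corollary 2.** We have $N^{1/(r+1)}\le\mathrm e$, so $N^{1/(r+1)}\delta^2\le1/N$. Also $A^2K\le CN^{d/2+\kappa/2}(\log N)^d$. In case (i), $R_0^2C_y^2\le CA^2(\log N)^2$. In both cases the statistical term of (11) is thus at most $C_\kappa/N$. Finally, choose $p=(4d+8)/\kappa$, so that $NA^{-p}\le1/N$. □

## 5. Conclusion

For Lipschitz data and chains such as the Euler scheme, the mollified value function solves the dynamic programming equation up to an error that is uniform in the number of time steps. One-step regression schemes therefore benefit from polynomials of high degree even when the solution is not smooth. This lowers the cost exponent of the LGW algorithm from $4+2d$ to $3+d/2$, and a variant reaches $2+d/2$, in both cases up to an arbitrarily small loss.

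The lower bound uses jumps and concerns methods that only observe paths. It leaves open whether fewer paths suffice in the purely Brownian case, and it does not apply to methods that evaluate the coefficients of the forward equation. The constants depend on the dimension, and no numerical experiments were carried out.
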